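# The memory horizon of symmetric scramblers with linear readout in Quantum Reservoir Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetries protect the outputs of a scrambling quantum reservoir from exponential concentration. We determine how long a delay the best symmetry allows the reservoir to recall. We consider erase-and-write reservoirs of $n$ qubits, $m$ of which are rewritten at each step. Scrambling is described by the Haar average over symmetric unitaries at each step, and the readout is linear. For independent, identically distributed inputs, we prove that recall at delay $\tau$ with fixed accuracy needs $\Omega(\tau^{-2})\exp[\Omega(\tau2^{-m-n/\tau})]$ shots. This holds for every symmetry group, Abelian or not, every encoding and every set of observables. For $2\le m\le\tau$ and $n\ge8\tau$, we construct commuting nonlocal symmetries that use blank input qubits to attain this exponent up to a constant factor. The same reservoir computes every bounded function of the last $\tau+1$ input bits. For fixed $m\ge2$ and $n^a$ shots, with $a>1$ fixed, the longest recallable delay is therefore $(1+o(1))\,n/\log_2n$.

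---

*Introduction –* A quantum reservoir computer feeds a time series into a fixed many-body system and trains only a linear combination of measured observables [1]. Its basic resource is memory, usually tested by asking the output to reproduce a delayed input [2,3]. Reservoirs that scramble information do well in such tests when expectation values are known exactly [4]. In an experiment, however, these values come from finitely many shots [5], and scrambling can make their dependence on the input exponentially small in the system size [6,7].

Sannia, Giorgi and Zambrini [6] showed that symmetries remove this obstacle to quantum reservoir computing (QRC), because the populations of symmetry sectors survive scrambling. They proved that a conserved magnetization efficiently distinguishes two constant input series, and they proposed tailoring symmetries to harder tasks. This raises a quantitative question. If any symmetry may be chosen, how far into the past can a scrambler reach?

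Related results do not answer it. Xiong *et al.* [7] proved exponential loss of memory for scramblers without symmetries. Keenan and Zambrini [8] quantified storage and scrambling through Holevo information. Wang and Qiu [9] stressed that different delays must be distinguishable at finite shot number, and designed Clifford-routed reservoirs to achieve this. Closest in spirit, Baumann, Stein and Linnhoff-Popien [10] proved that under depolarizing noise the optimal retention time is exponential in the number of fresh qubits per step, independently of the reservoir size. Their bound relies on the noise and concerns whether an old input leaves any trace. A conserved quantity can hold such a trace for a very long time. The difficulty for a symmetric scrambler is to remember *when* the input arrived.

Here we solve this optimization problem for the averaged dynamics of Ref. [6] with linear readout and at least two rewritten qubits. Up to polynomial prefactors, the optimal shot cost is exponential in the single combination $\tau2^{-m-n/\tau}$. The lower bound also covers non-Abelian symmetries, which protect quantum information from scrambling. The matching example needs only symmetries that are diagonal in the computational basis.

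*Quantum reservoir model –* The reservoir has $n$ qubits. At step $k$, the first $m$ are replaced by an input state $\rho^I_k$ of dimension $d=2^m$, and a symmetric unitary $U$ acts on all qubits. A symmetry decomposes the Hilbert space and the unitary as

$$\mathcal H=\bigoplus_l\mathbb C^{D_l}\otimes\mathbb C^{r_l},\qquad U=\bigoplus_lU_l\otimes\mathbb 1_{r_l},$$

where $r_l$ is the dimension of an irreducible representation. We allow every such decomposition. Commuting symmetries have $r_l=1$, and we denote their sector projectors by $\mathbb P_l$.

Scrambling is described by the twirl $\mathcal T(X)=\mathbb E[UXU^\dagger]$, with independent Haar-distributed $U_l$. A *symmetric scrambler* is the reservoir

$$\rho_k=\mathcal T\big(\rho_k^I\otimes\mathrm{Tr}_m\,\rho_{k-1}\big).\tag{1}$$

For $r_l=1$ this is the recursion for the mean state used in Ref. [6]. It is exact if $U$ is redrawn at each step of each shot. Proposition 2 below compares it with a single fixed $U$. We assume the echo state property, so that after washout $\rho_k$ is a time-independent function of the input history.

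The output uses $N$ independent copies of $\rho_k$. Copy $i$ is measured with an arbitrary predetermined POVM, giving an outcome $o_i$, and

$$y_k=\sum_{i=1}^Nf_i(o_i).\tag{2}$$

The real functions $f_i$ are unrestricted. Neither they nor the POVMs depend on $k$. This covers every linear combination of empirical expectation values, with any number of observables and weights of any size.

**Definition 1** (Recall task): *Let $s_k$ be i.i.d. inputs with any encoding $\rho^I_k=\rho^I(s_k)$. Let $g(s)$ have mean $0$, variance $1$ and $|g|\le g_{\max}$. The capacity of an output at delay $\tau$ is*

$$C_\tau=\frac{\mathrm{Cov}\big(y_k,g(s_{k-\tau})\big)^2}{\mathrm{Var}(y_k)},$$

*where the averages include the shot noise.*

The standard memory task has $s_k$ uniform in $[0,1]$ and $g(s)=\sqrt3\,(2s-1)$.

*Theory framework –* Let $\sigma=\mathbb E\,\rho^I(s)$. The mean response to an old input is propagated by the channel

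$$T(X)=\mathcal T\big(\sigma\otimes\mathrm{Tr}_m\,\mathcal T(X)\big).\tag{3}$$

To single out one delay, the response must vary rapidly as a function of the delay. We therefore need to know how long $T$ can sustain oscillations. Write $T^*$ for its adjoint and $\|\cdot\|_p$ for the Schatten norm. All proofs are in the Supplementary Material.

**Lemma 1** (Resolvent bound): *Let $0<\delta\le1/2$ and $p\ge2/\delta$. Suppose that $z\in\mathbb C$ satisfies*

$$\mathrm{Re}\,z\le1-\delta,\qquad|z|^p\le\frac{\delta^2p}{44\,d}.$$

*Then, for every symmetry, every state $\sigma$ and every operator $X$,*

$$\|X\|_p\le2p\,\|X-zT^*X\|_p.$$

The lemma does not involve $n$. For large $p$ it controls the resolvent outside the unit disc, except near the positive real axis. Passing to the trace norm costs a factor $2^{n/p}$. The gain $|z|^{-\tau}$ outweighs this cost when $p$ is a large multiple of $2^{m+n/\tau}$, which leads to our first main result.

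**Theorem 1** (Shot cost of recall): *If a symmetric scrambler with the output of Eq. (2) has $C_\tau\ge\gamma>0$ at a delay $\tau\ge1$, then*

$$N\ge\frac{\gamma}{52\,g_{\max}\tau^2}\,\exp\!\Big(2^{-24}\gamma^4\,\tau\,2^{-m-n/\tau}\Big).\tag{4}$$

The exponent has a simple interpretation, which the proof does not use. A scrambled state may return to the subspace it has just left, and the reservoir then loses count of one step. This is unlikely only if each step leads into a much larger subspace. Over $\tau$ steps, the available growth factor per step is about $2^{n/\tau}$, and the reset supplies another $2^m$. Roughly $\tau2^{-m-n/\tau}$ steps are therefore lost, and a linear readout pays a constant factor in shots for each. This resembles the entropy cost of accurate clocks [11].

When $n$ is much larger than $\tau\log\tau$, Eq. (4) becomes trivial. For the symmetries of Ref. [6], a smaller cost remains at every size.

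**Proposition 1** (Residual cost): *For commuting symmetries, any $n$ and $\tau\ge2$, the condition $C_\tau\ge\gamma$ implies*

$$N\ge\frac{c\,\gamma^3\ln\tau}{m\,g_{\max}^2},$$

*where $c>0$ is an absolute constant.*

*Analytical QRC example attaining the bound –* Let $m\ge2$. We write the data on one qubit, in an arbitrary state, and leave the other $m-1$ input qubits blank, in the state $|\mathbf 0\rangle$. Blank qubits are a familiar entropy sink [10]. Here they drive a cycle with two parts. The reservoir first records inputs while it expands into larger and larger sectors. It then cools back to a small sector.

**Definition 2** (Tree-and-ladder symmetry): *Choose integers $b\ge1$ and $h>m$. Set*

$$K=2^b,\qquad\nu=(b+1)h+3,\qquad j_0=m+\lceil\log_2\nu\rceil,$$

*and assume $\nu\le n-m$. Partition the computational basis of $\nu$ of the non-input qubits into subspaces $M_v$, labelled by the following nodes:*

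- *each binary word $w$ with $0\le|w|\le h$, with $\dim M_w=K^{|w|}$;*
- *each rung $j=j_0,\dots,\nu-2$, with $\dim M_j=2^j$;*
- *a top rung $j=\nu-1$, which contains all remaining basis states.*

*For a bit $x$, let $\mathrm{next}(w,x)$ be the word $wx$ if $|w|<h$, and the top rung if $|w|=h$. Let $\mathrm{next}(j,x)$ be the rung $j-1$ if $j>j_0$, and the empty word if $j=j_0$. The sector $\mathbb P_v$ is spanned by*

$$|x,\mathbf 0\rangle\otimes M_u\quad\text{with }\mathrm{next}(u,x)=v,\qquad\text{and}\qquad|c\rangle\otimes M_v,$$

*where $c$ runs over the $d-2$ other basis states of the input register. Each sector is tensored with the full space of the remaining $n-m-\nu$ qubits.*

These sectors partition the computational basis, so they define a diagonal conserved quantity.

Given the input series, let $x_k$ be independent bits distributed as computational-basis measurements of the data qubits. For $\varphi:\{0,1\}^{\tau+1}\to[-1,1]$, define the target

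$$\Phi_k=\mathbb E\,\varphi(x_k,x_{k-1},\dots,x_{k-\tau}).$$

For binary inputs encoded in $|0\rangle$ and $|1\rangle$, this is an arbitrary bounded function of the window. For the encoding $\sqrt s\,|0\rangle+\sqrt{1-s}\,|1\rangle$ of Refs. [1,6], the choice $\varphi=1-2x_{k-\tau}$ gives $\Phi_k=2s_{k-\tau}-1$.

**Theorem 2** (Optimal symmetric scrambler): *For every $\eta\in(0,1)$ there is a constant $A$ with the following property. Let $\tau\ge A$, $2\le m\le\tau$ and $n\ge8\tau$. Then $b$ and $h$ in Definition 2 can be chosen so that:*

*(i) every sector has dimension at least $2^\tau$;*

*(ii) the initial state is forgotten exponentially, on a time scale $O(n)$, for every input series;*

*(iii) for every $\varphi$ there is an observable $\mathcal O=\sum_v\beta_v\mathbb P_v$ whose $N$-shot average satisfies $\mathbb E(y_k-\Phi_k)^2\le\eta^2$ after washout, for every input series, provided that*

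$$N\ge A\,\tau\ln\tau\;\exp\!\Big(2^{12}\,\tau\,2^{-m-n/\tau}\Big).\tag{5}$$

*If $n\ge3\tau\log_2\tau$, another choice of $b$ and $h$ gives (i)–(iii) with Eq. (5) replaced by $N\ge A\ln\tau$.*

The exponents in Eqs. (4) and (5) agree up to a constant factor in all three parameters. At fixed $m$, the last statement matches Proposition 1. Only the readout weights depend on $\varphi$, so one reservoir gives access to all $2^{\tau+1}$ independent functions of the window.

The sector label stores the recent inputs with random deletions. The readout removes their effect by a signed average, an idea taken from trace reconstruction [12,13]. Combining the two theorems locates the limit of efficient operation.

**Corollary 1** (Memory horizon): *Fix $m\ge2$, $\gamma\in(0,1)$ and $a>1$. In the standard memory task, let $\tau_*(n)$ be the largest delay at which some symmetric scrambler, encoding and output of the form (2) reach $C_\tau\ge\gamma$ with at most $n^a$ shots. Then*

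$$\tau_*(n)=\frac{n}{\log_2n-2\log_2\log_2n+O(1)}.$$

The accuracy, the number of input qubits and the degree of the polynomial affect only the $O(1)$ term. For comparison, a shift register, which does not scramble, reaches delay $n-m$.

*QRC with a fixed unitary –* A Hamiltonian reservoir applies the same $U$ at every step, so its state becomes correlated with $U$. The following estimate shows that Eq. (1) remains accurate when the scrambled blocks are large. Concentration for a fixed unitary without symmetries was proved in Ref. [7].

**Proposition 2** (Fixed unitary): *Draw the Haar blocks $U_l$ once, and let $\rho^U_k$ be the state after $k$ steps with this unitary. Let $\rho_k$ follow Eq. (1) from the same initial state, and put $D=\min_lD_l/r_l$. For any initial state, inputs and observable $0\le\mathcal O\le\mathbb 1$ that do not depend on $U$,*

$$\mathbb E_U\big(\mathrm{Tr}\,\mathcal O\rho^U_k-\mathrm{Tr}\,\mathcal O\rho_k\big)^2\le\frac{24k^2}{D}.$$

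In the example that attains Corollary 1, $D\ge2^\tau$ and $\|\mathcal O\|_\infty$ is polynomial in $n$. Apply Proposition 2 to shifted and rescaled versions of $\mathcal O$ and $\mathcal O^2$. The mean squared error with a fixed unitary, averaged over that unitary, is then at most $\eta^2+o(1)$ at every time between a washout of $O(n\log n)$ steps and $2^{\tau/4}$.

*Discussion and conclusion –* Symmetry engineering can do much more than prevent concentration. With one blank qubit and polynomially many shots, a reservoir whose sectors are all superpolynomially large and fully scrambled can compute arbitrary bounded functions of about $n/\log_2n$ past bits. Within Eqs. (1) and (2), no symmetry recalls asymptotically longer delays. In particular, entangled sectors and non-Abelian groups can improve only the constant term in the denominator of Corollary 1.

These results have limits. The constants are not optimized, and the optimal symmetries are nonlocal. Theorem 1 holds for $m=1$, but our example needs a blank qubit and we do not claim tightness in that case. For a fixed unitary, Theorem 1 is informative only where Eq. (1) is accurate, so it does not constrain small blocks or observables tailored to the realized $U$. Readouts that combine different shots nonlinearly are also outside its scope. It remains open how closely local conserved charges can approach the horizon.

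---

# Supplementary Material

## Proofs of the analytical results

We use the standard properties of the twirl. It is self-adjoint, it contracts every Schatten norm, and it projects onto the algebra $\bigoplus_l\mathbb 1_{D_l}\otimes\mathbb C^{r_l\times r_l}$. For $Y,Y'$ in this algebra, $\mathcal T(YXY')=Y\mathcal T(X)Y'$. We write $\xi_+=\max(\xi,0)$.

### Proof of Lemma 1

*Proof:* Put

$$G=\mathrm{Tr}_m[(\sigma\otimes\mathbb 1)\mathcal T(X)],\qquad W=\mathbb 1_d\otimes G,\qquad Y=\mathcal T(W)=T^*X,\qquad B=X-zY.$$

Then $\mathcal T(X)=zY+\mathcal T(B)$ and $\|W\|_p^p=d\|G\|_p^p$. With $|Y|=(Y^\dagger Y)^{1/2}$, we bound the following quantity from both sides:

$$Q=\big\||Y^\dagger|^{p/2-1}(W-Y)\big\|_2^2+\big\||Y|^{p/2-1}(W-Y)^\dagger\big\|_2^2.$$

*Upper bound.* This step is a convexity inequality for conditional expectations, in the spirit of Ref. [14]. We have $\mathcal T(W^\dagger W)=Y^\dagger Y+\Gamma$, where $\Gamma=\mathcal T[(W-Y)^\dagger(W-Y)]$. Contractivity of $\mathcal T$ and the tangent inequality for the convex function $\mathrm{Tr}(\cdot)^{p/2}$ give

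$$\|W\|_p^p\ge\mathrm{Tr}(Y^\dagger Y+\Gamma)^{p/2}\ge\frac p2\,\mathrm{Tr}\big(|Y|^{p-2}\Gamma\big)=\frac p2\,\big\||Y|^{p/2-1}(W-Y)^\dagger\big\|_2^2.$$

The same argument applies to $W^\dagger$. Hence

$$Q\le\frac{4d}{p}\|G\|_p^p.\tag{S1}$$

*Reduction to scalars.* Take decompositions in complete orthonormal bases,

$$\sigma=\sum_a\lambda_a|a\rangle\langle a|,\qquad G=\sum_ig_i|u_i\rangle\langle v_i|,\qquad Y=\sum_jy_j|e_j\rangle\langle f_j|,$$

with $g_i,y_j\ge0$. Fix $a$ and $i$, and set $\alpha_j=\langle e_j|a,u_i\rangle$ and $\beta_j=\langle f_j|a,v_i\rangle$. Evaluate the first norm in $Q$ in the basis $|a,v_i\rangle$, and the second in the basis $|a,u_i\rangle$. This gives $Q=\sum_{a,i}Q_{ai}$, where

$$Q_{ai}=\sum_jy_j^{p-2}\big(|g_i\alpha_j-y_j\beta_j|^2+|g_i\beta_j-y_j\alpha_j|^2\big).$$

The numbers $\mu_j=(|\alpha_j|^2+|\beta_j|^2)/2$ form a probability distribution. For $\mu_j>0$, let $\zeta_j=y_j\bar\alpha_j\beta_j/\mu_j$. Then $|\zeta_j|\le y_j$ and $\sum_j\mu_j\zeta_j=\langle a,u_i|Y|a,v_i\rangle$. Expanding the squares,

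$$Q_{ai}=2\sum_j\mu_jy_j^{p-2}\big(g_i^2+y_j^2-2g_i\mathrm{Re}\,\zeta_j\big)\ge2\sum_j\mu_j|\zeta_j|^{p-2}|g_i-\zeta_j|^2.$$

For fixed $i$, draw $a$ with probability $\lambda_a$ and then $j$ with probability $\mu_j$. The resulting random variable $\zeta$ satisfies

$$\sum_aQ_{ai}\ge2\,\mathbb E\big[|\zeta|^{p-2}|g_i-\zeta|^2\big],\qquad g_i=z\,\mathbb E\zeta+b_i,\tag{S2}$$

where $b_i=\sum_a\lambda_a\langle a,u_i|\mathcal T(B)|a,v_i\rangle$. The second relation is $g_i=\langle u_i|G|v_i\rangle$. Diagonal entries between two orthonormal bases have $\ell^p$ norm at most the Schatten norm. By convexity, it follows that $\sum_i|b_i|^p\le\|B\|_p^p$.

*Lower bound.* Call $i$ good if $|b_i|\le g_i/p$. The function

$$\phi(\xi)=\xi_+^{p-2}\big(\xi-(1-\delta)g_i\big)_+^2$$

is convex and nondecreasing, being a product of nonnegative functions with these properties. Since $\mathrm{Re}\,z\le1-\delta$,

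$$|z|^p|\zeta|^{p-2}|g_i-\zeta|^2=|z\zeta|^{p-2}|z\zeta-zg_i|^2\ge\phi(\mathrm{Re}\,z\zeta).$$

For good $i$, Jensen's inequality and Eq. (S2) give

$$|z|^p\sum_aQ_{ai}\ge2\phi\big(g_i(1-1/p)\big)=2g_i^p(1-1/p)^{p-2}(\delta-1/p)^2\ge\frac{\delta^2}{2e}\,g_i^p.$$

Summing over good $i$ and using Eq. (S1),

$$\sum_{i\ \mathrm{good}}g_i^p\le\frac{8ed\,|z|^p}{\delta^2p}\|G\|_p^p\le\frac12\|G\|_p^p.$$

The other indices contribute at most $p^p\|B\|_p^p$, so $\|G\|_p^p\le2p^p\|B\|_p^p$. Finally, $\|Y\|_p\le\|W\|_p$ and $(2d|z|^p)^{1/p}\le p^{1/p}\le3/2$ give

$$\|X\|_p\le\|B\|_p+|z|\,\|Y\|_p\le\big(1+\tfrac32p\big)\|B\|_p\le2p\|B\|_p.\qquad\blacksquare$$

### Proof of Theorem 1

*Proof:* We use Lemma 1 to show that the powers of $T$ vary slowly. This is a quantitative argument of Katznelson–Tzafriri type [15].

*Response and shot noise.* Normalize the output so that $\mathbb Ey_k=0$ and $\mathbb Ey_k^2=1$. Let $\pi=\mathbb E\rho_k$ and $\Theta=\mathbb E[g(s_k)\rho_k]$. Independence of the inputs gives $T\pi=\pi$ and $\mathbb E[g(s_{k-j})\rho_k]=T^j\Theta$. In particular,

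$$\|\Theta\|_1\le1,\qquad-g_{\max}\pi\le T^j\Theta\le g_{\max}\pi.$$

If copy $i$ is measured with the POVM $\{E^i_o\}$, put $\mathcal O_i=\sum_of_i(o)E_o^i$ and $\mathcal O=\sum_i\mathcal O_i$. The variables $g(s_{k-j})$ are orthonormal, so Bessel's inequality yields

$$R_j:=\mathbb E[y_k\,g(s_{k-j})]=\mathrm{Tr}(\mathcal O\,T^j\Theta),\qquad\sum_{j\ge0}R_j^2\le1,\qquad C_\tau=R_\tau^2.\tag{S3}$$

Condition on the inputs. The variance of the operator $\mathcal O_i$ in $\rho_k$ is at most that of $f_i(o_i)$, because $\mathcal O_i^2\le\sum_of_i(o)^2E_o^i$. By the triangle and Cauchy–Schwarz inequalities, the variance of $\mathcal O$ in $\rho_k$ is then at most $N$ times the conditional variance of $y_k$. Its mean is the conditional mean of $y_k$. Averaging over the inputs gives $\mathrm{Tr}(\pi\mathcal O^2)\le N$.

Consequently, if $\Delta$ is Hermitian and $-c\pi\le\Delta\le c\pi$, then Cauchy–Schwarz in the eigenbasis of $\mathcal O$ gives

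$$|\mathrm{Tr}\,\mathcal O\Delta|^2\le\Big(\sum_i\mathcal O_{ii}^2|\Delta_{ii}|\Big)\Big(\sum_i|\Delta_{ii}|\Big)\le cN\|\Delta\|_1.\tag{S4}$$

*Parameters.* Set

$$\delta=\frac{\gamma^2}{256},\qquad x=e\,2^{n/\tau},\qquad p=\frac{44\,d\,x}{\delta^2},\qquad\kappa=\frac{\ln x}{p},\qquad\ell=\Big\lceil\frac{\kappa\tau}{\delta}\Big\rceil.$$

Since $2p\le2^{24}\gamma^{-4}2^{m+n/\tau}$, it suffices to prove

$$N\ge\frac{\gamma\,e^{\tau/(2p)}}{52\,g_{\max}\tau^2}.\tag{S5}$$

This is trivial if $\tau<p$, so assume $\tau\ge p$. From $\kappa\le\delta^2$, $\kappa^2p\le\delta^2$ and $\kappa\tau\ge\tau/p\ge1$ we obtain

$$\ell\le\frac{2\kappa\tau}{\delta}\le\frac\tau2,\qquad\kappa\ell\le\frac{\tau}{2p}.$$

We also have $2^{n/p}=e^{\kappa\tau-\tau/p}$. Lemma 1, the inequalities $\|X\|_\infty\le\|X\|_p\le2^{n/p}\|X\|_\infty$ and duality show that

$$\|(1-zT)^{-1}\|_{1\to1}\le2\tau\,e^{\kappa\tau-\tau/p}\qquad\text{for }|z|\le e^\kappa,\ \mathrm{Re}\,z\le1-\delta.\tag{S6}$$

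For $|z|\le1-1/\tau$, the Neumann series bounds the same norm by $\tau$.

*A high-pass filter.* Let $w(z)=(2-z-z^{-1})/4$ and

$$q(z)=\sum_{i\ge8\delta\ell}\binom\ell i\,w^i(1-w)^{\ell-i}=\sum_{|j|\le\ell}q_jz^j.$$

The coefficients are real, and $q_j=q_{-j}$. For $z=e^{i\theta}$ we have $w=\sin^2(\theta/2)$, so $q$ is a binomial tail probability and lies in $[0,1]$. We need four consequences.

(a) By Parseval's identity, $\sum_j|q_j|\le\sqrt{2\ell+1}\le\tau$.

(b) The maximum principle for $z^{-\ell}q(z)$ outside the unit disc gives $|q|\le e^{\kappa\ell}$ on $|z|=e^\kappa$.

(c) If $|w|\le\delta$, then $|q|\le e^{-8\delta\ell}(1+\delta+e\delta)^\ell\le e^{-4\delta\ell}\le e^{-4\kappa\tau}$.

(d) The condition $w<16\delta$ holds on at most a fraction $4\sqrt\delta$ of the unit circle. On the rest, the Chernoff bound gives $1-q\le e^{-2\delta\ell}$. Hence, for the normalized measure on the circle, $\|1-q\|_{L^2}^2\le4\sqrt\delta+e^{-4\tau/p}$.

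*The filtered dynamics.* The resolvent is analytic on a neighbourhood of the star-shaped region

$$\Omega=\{|z|\le1-1/\tau\}\cup\{|z|\le e^\kappa,\ \mathrm{Re}\,z\le1-\delta\}.$$

Cauchy's formula therefore gives

$$\mathcal F:=\sum_jq_jT^{\tau+j}=\frac1{2\pi i}\oint_{\partial\Omega}(1-zT)^{-1}q(z)\,z^{-\tau}\,\frac{dz}{z}.$$

The boundary consists of an outer arc, an inner arc and two vertical segments, and $\oint|dz|/(2\pi|z|)\le2$.

On the outer arc, Eq. (S6) and (b) bound the norm of $(1-zT)^{-1}q(z)z^{-\tau}$ by $2\tau e^{\kappa\ell-\tau/p}\le2\tau e^{-\tau/(2p)}$.

On the other pieces, $\mathrm{Re}\,z\ge1-\delta$ and $3/4\le1-1/\tau\le|z|\le e^\kappa$. Thus

$$|w|=\frac{|1-z|^2}{4|z|}\le\frac{e^{2\kappa}-1+2\delta}{3}\le\delta,$$

and (c) applies. There we also have $|z|^{-\tau}\le3$, and the resolvent has norm at most $2\tau e^{\kappa\tau}$. The norm of the product is at most $6\tau e^{-3\kappa\tau}$. Altogether,

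$$\|\mathcal F\|_{1\to1}\le12\,\tau\,e^{-\tau/(2p)}.$$

*Conclusion.* Let $\Delta=\mathcal F\Theta$. By (a), Eq. (S4) applies with $c=g_{\max}\tau$, so

$$\Big|\sum_jq_jR_{\tau+j}\Big|^2\le12\,g_{\max}\tau^2Ne^{-\tau/(2p)}.$$

By Eq. (S3) and Cauchy–Schwarz, $|R_\tau-\sum_jq_jR_{\tau+j}|\le\|1-q\|_{L^2}$. Using (d),

$$\gamma\le R_\tau^2\le8\sqrt\delta+26\,g_{\max}\tau^2Ne^{-\tau/(2p)}.$$

Since $8\sqrt\delta=\gamma/2$, Eq. (S5) follows. $\blacksquare$

### Proof of Proposition 1

*Proof:* For commuting symmetries, $T$ is a Markov chain on the sectors, with transition probabilities

$$T(l,l')=\frac{\mathrm{Tr}(A_lB_{l'})}{D_l},\qquad A_l=\mathrm{Tr}_m\mathbb P_l,\qquad B_l=\mathrm{Tr}_m[(\sigma\otimes\mathbb 1)\mathbb P_l].$$

Put $c_l=\mathrm{Tr}B_l/D_l$. We have $0\le B_l\le A_l$, $\mathrm{rank}\,A_l\le dD_l$ and $\sum_lA_l=d\,\mathbb 1$. Hence

$$T(l,l)\ge\frac{\mathrm{Tr}B_l^2}{D_l}\ge\frac{c_l^2}{d},\qquad\sum_lD_lT(l,l')=d\,c_{l'}D_{l'}.$$

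Let $l_0,l_1,\dots$ be the chain started from the stationary populations $\pi_l=\mathrm{Tr}(\pi\mathbb P_l)$. The second relation gives

$$\mathbb E\Big[\frac{D_{l_0}\pi_{l_1}}{\pi_{l_0}D_{l_1}\,d\,c_{l_1}}\Big]\le1.$$

Jensen's inequality and stationarity imply $\mathbb E\ln(1/c_{l_0})\le\ln d$. Therefore $\mathbb E\ln[1/T(l_0,l_0)]\le3\ln d$.

Fix $j\ge\tau$. Let $\Lambda=\sum_{k=0}^jT(l_k,l_k)$, and let $J$ count the indices $k<j$ with $l_{k+1}=l_k$. If $\Lambda\le\sqrt j$, the arithmetic–geometric mean inequality shows that the average of $\ln[1/T(l_k,l_k)]$ along the path is at least $\frac12\ln j$. By Markov's inequality,

$$\Pr(\Lambda\le\sqrt j)\le\frac{6\ln d}{\ln j}.$$

Conditioning step by step gives $\mathbb E\exp[\lambda J-(e^\lambda-1)\Lambda]\le1$ for $\lambda>0$. Take $\lambda=j^{-1/8}$ and use $e^\lambda-1\le\lambda+\lambda^2$. Then

$$\Pr\big(\Lambda>\sqrt j,\ J\ge(1+2\lambda)\Lambda\big)\le e^{-j^{1/4}}.$$

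Outside these two events, $1-\Lambda/(J+1)\le2\lambda+j^{-1/2}$. Thus $\mathbb E[1-\Lambda/(J+1)]_+=O(m/\ln\tau)$.

Repeating the state $l_k$ turns a path of $j$ steps into a path of $j+1$ steps and multiplies its probability by $T(l_k,l_k)$. Each resulting path arises from exactly $J+1$ such insertions. Consequently,

$$T^{j+1}(l,l')\ge\mathbb E\Big[\mathbf 1_{\{l_j=l'\}}\frac{\Lambda}{J+1}\,\Big|\,l_0=l\Big].$$

The rows of $T^j$ and $T^{j+1}$ sum to one, so

$$\sum_{l,l'}\pi_l\,\big|T^{j+1}(l,l')-T^j(l,l')\big|\le2\,\mathbb E\Big[1-\frac\Lambda{J+1}\Big]_+=O\Big(\frac m{\ln\tau}\Big).$$

It follows that $\Delta=(T^{j+1}-T^j)\Theta$ has trace norm $O(g_{\max}m/\ln\tau)$. Equation (S4), with $c=2g_{\max}$, gives $|R_{j+1}-R_j|\le\omega$ for all $j\ge\tau$, where $\omega^2=O(g_{\max}^2Nm/\ln\tau)$.

If $R_\tau^2\ge\gamma$, then at least $\sqrt\gamma/(2\omega)$ indices have $R_j^2\ge\gamma/4$. Equation (S3) forces $\omega\ge\gamma^{3/2}/8$, which proves the claim. $\blacksquare$

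### Proof of Theorem 2

*Proof:* The words have total dimension at most $2(2K)^h=2^{\nu-2}$. The rungs below the top have total dimension less than $2^{\nu-1}$. The top rung therefore has dimension between $2^{\nu-2}$ and $2^\nu$. Also, $\nu\ge2m+5$ implies $j_0\le\nu-2$. So Definition 2 is consistent. The unconstrained qubits multiply all sector dimensions by the same factor and do not affect the probabilities below.

*Sector dynamics.* All projectors are diagonal, so the data qubit acts as the random bit $x_k$. Let

$$I_v=\sum_{(u,x):\ \mathrm{next}(u,x)=v}\dim M_u.$$

Erase the input register in the maximally mixed state of sector $v$. The memory is left in $M_v$ with probability

$$a_v=\frac{(d-2)\dim M_v}{(d-2)\dim M_v+I_v},$$

and otherwise in the subspace of a predecessor of $v$. In the first case, the next bit $x$ moves the reservoir to the sector $\mathrm{next}(v,x)$. In the second case, a rung or the empty word is unchanged, while a nonempty word has its last letter overwritten by $x$.

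For nonempty words, $a_v=1-\varepsilon$, where

$$\varepsilon=\frac1{1+(d-2)K}\le\min\Big\{\frac15,\frac2{dK}\Big\}.$$

For rungs, $I_v\le8\dim M_v$, so $a_v\ge1/5$. For the empty word, $I_v=2^{j_0+1}\in[2d\nu,4d\nu]$, so $1/(9\nu)\le a_v\le1/(2\nu)$.

Group all words of the same length into one *stage*, and regard each rung as a stage. The stage is a Markov chain that moves around a cycle, independently of the input bits.

*Washout.* There are at most $h+\nu\le3\nu/2$ stages other than the empty word. From any stage, the mean time to reach the empty word is therefore at most $8\nu$. By Markov's inequality, the reservoir is in that sector after exactly $16\nu$ steps with probability at least

$$\tfrac12\big(1-\tfrac1{2\nu}\big)^{16\nu}\ge2^{-17}.$$

This holds for every initial sector and every input series. Hence each block of $16\nu$ steps contracts the trace distance between mixtures of sectors by a factor $1-2^{-17}$. Any initial state becomes such a mixture after one step, which proves (ii).

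After washout, the stage chain is stationary. Its mean cycle length is at most $17\nu$, so each stage has probability at least $1/(17\nu)$.

*The stored word.* The stationary probability of a stage is proportional to $1/a_v$. The time-reversed chain therefore stays with probability $1-a_v$ and steps back with probability $a_v$.

Condition on the sector at time $k$ being a word of a given length greater than $t$. Denote its last $t+1$ letters, read backwards, by $z_0,\dots,z_t$. Then $z_0=x_k$. An earlier bit was overwritten exactly when the stage did not advance at the following step. Thus $z_1,\dots,z_t$ are distributed as the first $t$ survivors when each of $x_{k-1},x_{k-2},\dots$ is deleted independently with probability $\varepsilon$.

*Undoing the deletions.* For $i\ge1$, put

$$c(i)=\frac1{1-\varepsilon}\Big(\frac{-\varepsilon}{1-\varepsilon}\Big)^{i-1},$$

and define

$$F_t=\sum_{0=i_0<i_1<\dots<i_\tau\le t}\ \prod_{j=1}^\tau c(i_j-i_{j-1})\;\varphi(z_0,z_{i_1},\dots,z_{i_\tau}).$$

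Define $F_\infty$ in the same way from the infinite sequence of survivors. Since $\sum_i|c(i)|=(1-2\varepsilon)^{-1}\le e^{3\varepsilon}$, the sums converge absolutely and $|F_t|\le e^{3\varepsilon\tau}$.

The gaps between survivors are independent, with generating function $\chi(u)=(1-\varepsilon)u/(1-\varepsilon u)$. Moreover,

$$\sum_{i\ge1}c(i)\chi(u)^i=\frac{\chi(u)}{1-\varepsilon+\varepsilon\chi(u)}=u.$$

After averaging over the deletions, the signed weight of a distance between consecutive selected bits is therefore one for distance $1$ and zero for every other distance. These weights multiply over the $\tau$ distances, because they involve disjoint sets of gaps. Hence the mean of $F_\infty$ given the bits is $\varphi(x_k,\dots,x_{k-\tau})$.

Next, $\sum_i2^{i-1}|c(i)|=(1-3\varepsilon)^{-1}\le2^{7\varepsilon}$ for $\varepsilon\le1/5$. This gives $|F_\infty-F_t|\le2^{-(t-\tau)}2^{7\varepsilon\tau}$, which is at most $\eta/2$ for

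$$t=\tau+\lceil7\varepsilon\tau+\log_2(2/\eta)\rceil.$$

*The observable.* Take $h>t$. Let $P\ge(h-t)/(17\nu)$ be the stationary probability of the words longer than $t$, which does not depend on the inputs. Set

$$\mathcal O=\frac1P\sum_{|w|>t}F_t(w)\,\mathbb P_w.$$

Its norm is at most $17\nu e^{3\varepsilon\tau}$. Its mean is within $\eta/2$ of $\Phi_k$, and its second moment is at most $e^{6\varepsilon\tau}/P$. The mean squared error is therefore at most $\eta^2$ whenever

$$N\ge\frac{23\,\nu\,e^{6\varepsilon\tau}}{(h-t)\,\eta^2}.\tag{S7}$$

*Choice of parameters.* For Eq. (5), take

$$b=\min\{\lfloor n/\tau\rfloor-7,\ \lceil\log_2\tau\rceil\}\ge1,\qquad h=t+1.$$

Since $\varepsilon\le2^{-b-1}$ and $b+1\le2^b$, for large $\tau$ we have

$$\nu\le(b+1)\tau+\tfrac72\tau+O_\eta(\ln\tau)\le(b+5)\tau.$$

Hence $m+\nu+\tau\le(b+7)\tau\le n$. At least $\tau$ qubits are unconstrained, which proves (i).

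If the first term attains the minimum defining $b$, then $\varepsilon\le2^{9-m-n/\tau}$. Otherwise $\varepsilon\tau\le1/2$. In both cases $6\varepsilon\tau\le3+2^{12}\tau2^{-m-n/\tau}$ and $\nu=O(\tau\ln\tau)$. So Eq. (5) implies Eq. (S7) for a suitable $A$.

If $n\ge3\tau\log_2\tau$, take $b=\lceil\log_2\tau\rceil$ and $h=2\tau$. For large $\tau$ we have $m+\nu+\tau\le n$, $\varepsilon\tau\le1/2$ and $h-t\ge\tau/2$. The right side of Eq. (S7) is then $O(\eta^{-2}\ln\tau)$. $\blacksquare$

### Proof of Corollary 1

*Proof:* The function $\psi(\tau)=\tau2^{-n/\tau}$ is increasing. For any fixed real $u$,

$$\tau_u=\Big\lfloor\frac n{\log_2n-2\log_2\log_2n+u}\Big\rfloor\qquad\text{satisfies}\qquad\psi(\tau_u)=(1+o(1))\,2^{-u}\log_2n.$$

By Theorem 1, every achievable delay satisfies $\psi(\tau)=O(\ln n+\ln\tau)$. For large $n$ this excludes $\tau\ge n$, where $\psi(\tau)\ge\tau/2$. Hence $\psi(\tau_*)=O(\ln n)$, and $\tau_*\le\tau_u$ for a sufficiently negative constant $u$.

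Conversely, apply Theorem 2 to the target $2s_{k-\tau}-1$, whose variance is $1/3$, with $3\eta^2=1-\gamma$. This gives $C_\tau\ge\gamma$. For $\tau=\tau_u$ we have $\tau\ln\tau=O(n)$. If $u$ is a sufficiently large constant, the right side of Eq. (5) is $O(n^{1+(a-1)/2})=o(n^a)$. Thus $\tau_*\ge\tau_u$ for large $n$. $\blacksquare$

### Proof of Proposition 2

*Proof:* We may assume $4k^2\le D$, since the claim is otherwise trivial. We compare $U$ with $Z=\bigoplus_lZ_l\otimes\mathbb 1_{r_l}$, where the $Z_l$ have independent centered complex Gaussian entries of variance $1/D_l$. The argument is a Gaussian form of the path-recording and approximate-twirl methods of Refs. [16,17].

*Haar and Gaussian norms.* We use the following classical fact [18]. Holomorphic polynomials on $D_l\times D_l$ matrices split into components labelled by partitions $\lambda$. These components are orthogonal for both the Gaussian and the Haar measure. On the component $\lambda$, the ratio of the Gaussian to the Haar squared norm is $\prod_{(a,b)\in\lambda}\big(1+(b-a)/D_l\big)$.

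Apply this to each block. For total degree $j$, the sum of $|b-a|$ over all boxes is at most $j(j-1)/2$. Thus every homogeneous holomorphic polynomial $f$ of degree $j$, with $j^2\le D$, satisfies

$$e^{-j^2/D}\,\mathbb E|f(U)|^2\le\mathbb E|f(Z)|^2\le e^{j^2/D}\,\mathbb E|f(U)|^2.\tag{S8}$$

*One Gaussian step.* Let $\psi(Z)$ be a homogeneous holomorphic polynomial of degree $j$ with values in $\mathcal H\otimes\mathcal H'$. For contractions $\mathcal O$ on $\mathcal H$ and $\mathcal O'$ on $\mathcal H'$, we claim that

$$\big|\mathbb E\langle\psi|\big(Z^\dagger\mathcal OZ-\mathcal T(\mathcal O)\big)\otimes\mathcal O'|\psi\rangle\big|\le\frac jD\,\mathbb E\|\psi\|^2.\tag{S9}$$

Identify polynomials of degree $j$ with states of $j$ bosons. Multiplication by $(Z_l)_{yx}$ becomes $D_l^{-1/2}a^\dagger_{lyx}$, and the quadratic form of $Z^\dagger\mathcal OZ$ becomes that of

$$\sum(D_lD_{l'})^{-1/2}\,|l',x'\rangle\langle l,x|\otimes\mathcal O_{l'y',ly}\otimes a_{l'y'x'}a^\dagger_{lyx}.$$

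Here $\mathcal O_{l'y',ly}$ is an $r_{l'}\times r_l$ block of $\mathcal O$. In normal ordering, the commutator term is exactly $\mathcal T(\mathcal O)$. The remainder is a sum, over the $j$ bosons, of the operator

$$V=\sum(D_lD_{l'})^{-1/2}\,|l',x'\rangle\langle l,x|\otimes\mathcal O_{l'y',ly}\otimes|l,y,x\rangle\langle l',y',x'|.$$

Terms with different pairs $(l,l')$ have orthogonal domains and orthogonal ranges. Apart from its prefactor, each term swaps $x$ and $x'$ and applies an $r_{l'}\times r_l$ array of transposed submatrices of $\mathcal O$. Such an array has norm at most $\sqrt{r_lr_{l'}}$. Hence $\|V\|_\infty\le1/D$, which proves Eq. (S9).

*Iteration.* Purify the initial state and dilate each injection to an isometry. The vector $\psi_j(Z)$ after $j$ steps is homogeneous of degree $j$, and Eq. (S8) gives $\mathbb E\|\psi_j(Z)\|^2\le e$.

Apply Eq. (S9) from the last step to the first. At each step, the observable is replaced by its image under the adjoint of Eq. (1), which is again a contraction on the reservoir. The total error is at most $ek^2/(2D)$. Replacing $Z$ by $U$ costs at most $(e-1)k^2/D$, by Eq. (S8) applied to the components of $\mathcal O^{1/2}\psi_k$. Writing $\xi=\mathrm{Tr}\,\mathcal O\rho_k^U$ and $\bar\xi=\mathrm{Tr}\,\mathcal O\rho_k$, we obtain

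$$|\mathbb E\xi-\bar\xi|\le\frac{4k^2}{D}.$$

Now run two copies of the reservoir one after the other, with the same unitary, and measure $\mathcal O\otimes\mathcal O$. The observable remains a product at each of the $2k$ steps, so the same argument gives $|\mathbb E\xi^2-\bar\xi^2|\le16k^2/D$. Therefore

$$\mathbb E(\xi-\bar\xi)^2=(\mathbb E\xi^2-\bar\xi^2)-2\bar\xi\,(\mathbb E\xi-\bar\xi)\le\frac{24k^2}{D}.\qquad\blacksquare$$
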